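# When Is Imputation an Expectation? Reasoning about the Classifiers That Marginalize for Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing missing features by constants is usually regarded as a crude substitute for computing a classifier's expected prediction. We ask for which classifiers the two can agree, when the feature distribution may be chosen freely. For binary logistic regression, the expected predictions of a conformant naive Bayes model are a constant imputation, and that imputation is exact for no other distribution. Our main result is a converse for every classifier that pools many weak features into a fixed number of scores and applies a bounded continuous function to them. Imputation can approach the expected prediction over a range of missingness rates if and only if this function is a softmax average over latent classes whose weight vectors lie on an ellipsoid. No independence, parametric model or differentiability is assumed. It follows that the sigmoid is the only such link, and that a ReLU network with a sigmoid output qualifies only if it is a logistic regression.

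## 1 Introduction

A deployed classifier often has to predict from part of its input. The cheapest remedy is to fill each missing feature with a fixed value. Khosravi et al. [2019] argue for returning the *expected prediction* instead, that is, the conditional mean of the classifier's output given what was observed. They prove that this quantity is hard to compute in general. They make it tractable for logistic regression by learning a naive Bayes distribution that conforms with the classifier, a method they call NaCL.

Their case against imputation begins with two examples on independent features. Mean imputation returns the expected prediction of a linear function, but not of a logistic regression. Reyero Lobo et al. [2024] later proved that, for independent unbounded features, other constants fail for logistic regression as well. Both arguments fix the kind of distribution in advance. They leave open whether the obstacle lies in the distribution or in the classifier.

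We therefore reverse the question: **for which classifiers is constant imputation the expected prediction under some feature distribution?**

We first show that logistic regression is one of them, and that binary NaCL is itself a constant imputation. We then determine all such classifiers in the regime where no single feature has a large effect. The proof turns the question into a weighted mean value property. Functions with this property were understood in one dimension [Stanford, 1970], and we classify the bounded ones that arise here in every dimension. Lastly, we apply the answer to common architectures and derive what it requires of the data.

## 2 The Imputation Gap

This section defines the classifiers we study and the distance between their imputed and expected predictions.

We write $\mathbf X=(X_1,\dots,X_n)$ for the features, $\mathbf y$ for an assignment to some of them, $\sigma$ for the sigmoid, and $|\cdot|$ for the Euclidean norm. The expected prediction of $\mathcal F$ under $P$ is $E_{\mathcal F,P}(\mathbf y)=\mathbb E_P[\mathcal F(\mathbf X)\mid \mathbf y]$.

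**Definition 1.** A *pooled predictor* and its *imputed prediction* are
$$\mathcal F(\mathbf x)=g\Big(b+\sum_{i=1}^n u_i(x_i)\Big),\qquad I_{\mathcal F}(\mathbf y)=g\Big(b+\sum_{i\text{ observed}}u_i(y_i)\Big).$$
Here $b\in\mathbb R^d$, the $u_i$ are measurable maps into $\mathbb R^d$, and the *head* $g:\mathbb R^d\to\mathbb R^m$ is bounded and continuous.

**Example 1.** Take a network with first layer $w_0+W\mathbf x$, and let $g$ be everything after that layer. Imputing constants $\mathbf z$ corresponds to $b=w_0+W\mathbf z$ and $u_i(x_i)=w_i(x_i-z_i)$, where $w_i$ is a column of $W$. Learned embeddings for the value "missing" are covered in the same way.

**Definition 2.** Let $\mathbf Y$ reveal each feature with probability $t$, independently of everything else. The *gap at rate $t$* is
$$\gamma_t(\mathcal F,P)=\mathbb E\,\big|I_{\mathcal F}(\mathbf Y)-E_{\mathcal F,P}(\mathbf Y)\big|.$$
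Throughout, $T\subseteq(0,1)$ is a fixed nonempty open interval. The *gap* $\gamma$ is the average of $\gamma_t$ over $T$.

The interval may be as short as we like. Next, we describe the regime of many weak features. Let
$$U_i=u_i(X_i),\qquad A=\sum_iU_i,\qquad V=\sum_iU_iU_i^\top .$$

**Definition 3.** A sequence of pairs $(\mathcal F,P)$ with a common head is *diffuse* if:

- **(D1)** $\max_i|U_i|\to0$ in probability;
- **(D2)** $b$ is bounded, and $A$ and $V$ are bounded in probability;
- **(D3)** there is $\eta>0$ such that $P(V\succeq\eta I)\ge\eta$ along the sequence.

Suppose that in Example 1 the features are binary and the $z_i$ lie in $[\delta,1-\delta]$. Then $\delta^2WW^\top\preceq V\preceq WW^\top$ for every input. If the columns of $W$ shrink while the eigenvalues of $WW^\top$ stay bounded above and below, the only condition on $P$ is that the scores do not diverge. The features may be dependent in any way.

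## 3 Conformant Distributions as Imputations

We begin with the setting of Khosravi et al. [2019]: binary features and $\mathcal F(\mathbf x)=\sigma(w_0+\mathbf w\cdot\mathbf x)$. A naive Bayes distribution $P(\mathbf X,C)$ with parameters in $(0,1)$ *conforms* with $\mathcal F$ if $P(c\mid\mathbf x)=\mathcal F(\mathbf x)$ for all $\mathbf x$.

**Theorem 1.** *Suppose that $w_1,\dots,w_n$ are nonzero.*

1. *If a naive Bayes distribution $P$ conforms with $\mathcal F$, then every expected prediction $E_{\mathcal F,P}(\mathbf y)$ is obtained by imputing the constants*
$$z_i=\frac1{w_i}\log\frac{P(X_i=0\mid\bar c)}{P(X_i=0\mid c)}\in(0,1).$$
2. *For every $\mathbf z\in(0,1)^n$, exactly one distribution on $\{0,1\}^n$ has all its expected predictions given by imputing $\mathbf z$. It is the feature distribution of a conformant naive Bayes model.*

Proofs that are not given in the text appear in Appendix A.

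Thus binary NaCL is a rule for choosing $n$ imputation constants. For the first naive Bayes model in Figure 1 of Khosravi et al., they are about $(0.561,0.475)$, while the feature means are $(0.55,0.475)$. Conversely, anyone who imputes constants in $(0,1)$ into a logistic regression is computing exact expectations under a naive Bayes model.

Theorem 1 is an elementary calculation that relies on the algebra of the sigmoid. It does not tell us whether some other distribution could do the same for a probit model or a neural network. We turn to that question next.

## 4 Ellipsoidal Heads

In this section, we identify all heads for which the gap can vanish. By an *ellipsoid* we mean a surface $\{\theta:(\theta-\theta_0)^\top\Sigma(\theta-\theta_0)=1\}$ with $\Sigma\succ0$.

**Definition 4.** A head is *ellipsoidal* if there are a probability measure $\mu$ on an ellipsoid and a bounded measurable function $v$ such that
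$$g(s)=\frac{\int v(\theta)\,e^{\theta\cdot s}\,\mu(d\theta)}{\int e^{\theta\cdot s}\,\mu(d\theta)}\qquad\text{for all }s\in\mathbb R^d.\tag{1}$$

Such a head takes a softmax over latent classes $\theta$ and averages their outputs $v(\theta)$. The family includes the constants and is closed under invertible affine changes of $s$. The center of the ellipsoid cancels from (1).

**Theorem 2.** *For a bounded continuous head $g$, the following are equivalent.*

- **(a)** *Some diffuse sequence with head $g$ has $\gamma\to0$.*
- **(b)** *The head $g$ is ellipsoidal.*
- **(c)** *Some diffuse sequence with head $g$, binary features and a linear first layer has $\gamma=O(n^{-1/2})$, under distributions that are naive Bayes given a latent class.*

The negative part is uniform over distributions. Suppose $g$ is not ellipsoidal, and fix $R,\eta>0$. Then there is an $\varepsilon>0$ such that $\gamma(\mathcal F,P)\ge\varepsilon$ whenever
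$$\max_i|U_i|\le\varepsilon,\qquad |b|+\mathbb E|A|+\mathbb E\operatorname{tr}V\le R,\qquad P(V\succeq\eta I)\ge\eta.$$
Indeed, counterexamples with $\varepsilon\to0$ would form a sequence as in (a). The bound does not depend on the number of features, the weights or the imputation constants.

The implication from (a) to (b) takes two steps. First, the randomness of the mask makes the observed score Gaussian given the full input, whatever $P$ is. Below, $Z$ is an independent standard Gaussian vector.

**Lemma 1.** *Consider a diffuse sequence with $\gamma\to0$ along which $(b,A,V)$ converges in law, and use the same letters for the limit. For almost every value $\Sigma$ of $V$, the following holds conditionally on $V=\Sigma$, for all $t\in T$:*
$$\mathbb E[g(b+A)\mid S_t]=g(b+S_t),\qquad S_t=tA+\sqrt{t(1-t)}\,\Sigma^{1/2}Z.$$

By (D3), we may pick $\Sigma\succ0$ and change coordinates so that $b=0$ and $\Sigma=I$. Call a head $g$ and a probability measure $\nu$ on $\mathbb R^d$ *balanced* if this normalized identity holds for $A\sim\nu$ and all $t\in T$. The second step is to solve the identity with both $g$ and $\nu$ unknown.

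**Theorem 3.** *If $(g,\nu)$ is balanced, then $g$ has the form (1) with $\mu$ on a sphere.*

The proof shows that $g(s)$ is the average of $g$ over every ball centered at $s$, with respect to the measure $e^{|a|^2/2}\nu(da)$. We then examine very large balls. If the measure grows exponentially, its mass at infinity gives $\mu$, and the growth rate is the radius of the sphere. The harder case is faster growth. There we show that $g$ is constant along a family of lines, deduce that it ignores one fixed direction, and reduce the dimension.

None of the conditions in Definition 3 can be dropped. For the probit head $\Phi$ and $b=0$, the gap is zero or tends to zero in each of these cases:

- a single uniform feature $U_1=\pm1$, which violates only (D1);
- $n$ identical features $U_i=\pm n^{-1/2}$, which violate only (D2);
- $U_i=0$, which violates only (D3).

Nor can the interval $T$ be replaced by a single rate.

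**Example 2.** Let $g=\Phi$, $b=0$ and $U_i=G/n+Z_i/\sqrt n$, where $G\sim\mathcal N(0,\alpha-1)$ and the $Z_i\sim\mathcal N(0,1)$ are independent. Observe a fraction $t$ of the features, with sum $S$. Then $A$ is conditionally $\mathcal N(\kappa S,\kappa(1-t))$, where $\kappa=\alpha/(t\alpha+1-t)$. The expected prediction is
$$\Phi\Big(\kappa S\big/\sqrt{1+\kappa(1-t)}\Big).$$
As $\alpha$ ranges over $(1,\infty)$, $\kappa$ ranges over $(1,1/t)$, where $\kappa^2-1-\kappa(1-t)$ changes sign. For a suitable $\alpha$, this diffuse sequence therefore has $\gamma_t\to0$ at the chosen rate $t$.

## 5 Evaluating Common Classifiers

We now use Theorem 2 to answer three questions.

- **Q1** Which link functions allow a vanishing gap?
- **Q2** Do hidden layers or feature interactions help?
- **Q3** Does any familiar classifier with a nonlinear decision boundary qualify?

### 5.1 Link Functions

**Corollary 1.** *For $d=m=1$, the ellipsoidal heads are the functions $\alpha+\beta\,\sigma(\lambda s+b)$.*

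*Proof.* An ellipsoid in $\mathbb R$ consists of two points. ∎

A link that rises from 0 to 1 must therefore be a shifted and scaled sigmoid. The probit, complementary log-log, Cauchy and clipped linear links all keep a positive gap along every diffuse sequence. This answers Q1.

### 5.2 Networks

**Corollary 2.** *Let $g=\sigma\circ\mathcal L$ with $\mathcal L:\mathbb R^d\to\mathbb R$ continuous. Suppose that (i) $\mathcal L$ is affine on some nonempty open set, or (ii) the restriction of $\mathcal L$ to each line extends meromorphically to $\mathbb C$. Then $g$ is ellipsoidal if and only if $\mathcal L$ is affine.*

*Proof.* An affine $\mathcal L$ gives (1) with at most two latent classes. Conversely, (1) makes $g$, and hence $\mathcal L$, real analytic. This settles (i).

For (ii), restrict to a line. By (1), $e^{\mathcal L}=g/(1-g)=N_1/N_0$, where $N_0$ and $N_1$ are nonzero entire functions of exponential type. A pole of $\mathcal L$ would be an essential singularity of this meromorphic quotient, so $\mathcal L$ is entire. Then $N_0$ and $N_1$ have the same zeros with multiplicity. By Hadamard's factorization theorem, their quotient is the exponential of an affine function. So $\mathcal L$ is affine on every line, and hence affine. ∎

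Case (i) covers ReLU networks of any depth. Case (ii) covers polynomial logits, GELU networks of any depth, and tanh networks with one hidden layer. In each family, only logistic regression qualifies, which answers Q2.

The answer to Q3 is nevertheless yes. Let $\mu$ be uniform on $\{0,1\}^d$, a subset of a sphere. Its tilt by $e^{\theta\cdot s}$ has independent coordinates with means $\sigma(s_j)$. Hence every multilinear polynomial in $\sigma(s_1),\dots,\sigma(s_d)$ is ellipsoidal. This includes soft decision trees with constant leaves and one score per gate. Softmax classifiers are treated in Appendix B.

## 6 Case Study: What the Data Must Look Like

Theorem 2 concerns the classifier. In this section we fix the sigmoid and ask what a vanishing gap says about the distribution.

**Theorem 4.** *Let $d=1$ and $g=\sigma$. Along a diffuse sequence with $\gamma\to0$, every subsequential limit of $(b,A,V)$ satisfies*
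$$A\mid V\ \sim\ \sigma(b)\,\mathcal N(V/2,\,V)+\sigma(-b)\,\mathcal N(-V/2,\,V).$$
*In particular, every diffuse sequence with independent features has $\liminf\gamma>0$.*

This is the law of the log-likelihood ratio in an equal-variance Gaussian naive Bayes model with class prior $\sigma(b)$. The uniqueness in Theorem 1 thus has an approximate counterpart for arbitrary feature types: imputation can approach the expected prediction only if the score is distributed as it would be under naive Bayes. Among links, Corollary 1 and Theorem 4 together show that none works for independent weak features.

## 7 Related Work

Earlier analyses of imputation for prediction fall into two groups. The first leaves the predictor unrestricted. Constant imputation followed by a universally consistent learner is then Bayes consistent [Josse et al., 2019], and so is almost every imputation [Le Morvan et al., 2021]. These predictors succeed by recognizing the missingness pattern. Le Morvan et al. also state the condition under which the original predictor remains optimal after conditional-mean imputation, and remark that its solutions are difficult to characterize. Theorem 2 solves the corresponding problem for constant imputation of pooled weak features.

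The second group fixes a family of distributions. The closest work is by Reyero Lobo et al. [2024]. Besides their negative result for independent features, they show that in linear discriminant analysis with at least three features, constant imputation is Bayes optimal for all class means exactly when the covariance is diagonal. The positive half of that statement is a Gaussian analogue of Theorem 1(1). Muller et al. [2025] show that a probit model with Gaussian features remains probit on each missingness pattern, with coefficients that depend on the pattern. Our characterization ranges over heads and distributions together, and it also rules out asymptotic agreement.

Default values and conditional expectations are also competing ways to remove features in explanations [Covert et al., 2021]. Baldi and Sadowski [2014] single out the sigmoid by a different property, which concerns normalized geometric means over dropout masks.

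Our proofs draw on several earlier ideas. Lemma 1 is a version of the classical Brownian bridge limit for exchangeable sums [Kallenberg, 1973]. The appearance of eigenfunctions parallels the description of time-homogeneous Markov processes with identical bridges [Benjamini and Lee, 1997; Fitzsimmons, 1998]. The weighted mean value property and its differential equation (3) go back to Bose [1965]; see also Kijowski [2020]. Stanford [1970] showed that in one dimension, a continuously differentiable weight admits nonconstant solutions only if it is an eigenfunction. That is essentially the analytic content of the case $d=1$. In higher dimensions the weight need not be an eigenfunction, and we know of no earlier form of Theorem 3. Our slow-growth case adapts Nelson's [1961] proof of Liouville's theorem, and our choice of radii is in the spirit of Wiman–Valiron theory.

## 8 Conclusion & Future Work

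We asked when constant imputation computes an expected prediction. For binary logistic regression, it does so exactly under conformant naive Bayes models. For predictors that pool many weak features, it can do so in the limit exactly when the head is ellipsoidal.

Our results concern predicted probabilities, a fixed head, and features missing completely at random. The lower bound on the gap comes from compactness and is not explicit. It can be small, since a head uniformly within $\varepsilon$ of an ellipsoidal one admits a limiting gap of at most $2\varepsilon$. Explicit bounds, a growing number of scores, and mixtures of strong and weak features remain open.

## A Proofs

### A.1 Proof of Theorem 1

Let $\ell_i$ be the logit of $P(X_i=1\mid\bar c)$. Comparing coefficients of $x_i$ in the posterior log-odds shows that conformance requires $P(X_i=1\mid c)=\sigma(\ell_i+w_i)$. For $x\in\{0,1\}$, this gives
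$$\log\frac{P(X_i=x\mid c)}{P(X_i=x\mid\bar c)}=w_i(x-z_i),\qquad z_i=\frac1{w_i}\log\frac{1+e^{\ell_i+w_i}}{1+e^{\ell_i}}=\int_0^1\sigma(\ell_i+\tau w_i)\,d\tau .$$
Hence
$$\operatorname{logit}P(c\mid\mathbf y)=\operatorname{logit}P(c)+\sum_{i\text{ observed}}w_i(y_i-z_i).$$
Taking a full observation shows that $\operatorname{logit}P(c)=w_0+\mathbf w\cdot\mathbf z$. So $P(c\mid\mathbf y)$ is the imputed prediction. By the tower property it also equals $E_{\mathcal F,P}(\mathbf y)$, which proves part 1.

The integral shows that $\ell_i\mapsto z_i$ is a bijection from $\mathbb R$ onto $(0,1)$. Given $\mathbf z$, choose the corresponding $\ell_i$ and set $P(c)=\sigma(w_0+\mathbf w\cdot\mathbf z)$. This gives a conformant model with constants $\mathbf z$.

For uniqueness, let $P$ be any distribution with the stated property, and let $\mathbf y$ assign all features except $X_i$. Then
$$P(\mathbf y,1)\,\big[\mathcal F(\mathbf y,1)-\mathcal F(\mathbf y,z_i)\big]=P(\mathbf y,0)\,\big[\mathcal F(\mathbf y,z_i)-\mathcal F(\mathbf y,0)\big],$$
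which also holds when $P(\mathbf y)=0$. Both brackets are nonzero, so the probability of one endpoint of an edge of the cube is a prescribed multiple of the probability of the other. The cube is connected, and normalization determines $P$. ∎

### A.2 Proof of Lemma 1

Index the sequence by $j$ and fix $t\in T$. Let $B_i$ indicate that feature $i$ is observed, and put
$$S^j=\sum_iB_iU_i,\qquad Q^j=t^{-1}\sum_iB_iU_iU_i^\top,\qquad \epsilon_j=\max_i|U_i|.$$
Given $\mathbf X$, the matrix $Q^j$ has mean $V^j$ and total variance at most $\epsilon_j^2\operatorname{tr}V^j/t$. Thus $Q^j-V^j\to0$ in probability. For $\xi\in\mathbb R^d$ with $|\xi|\epsilon_j\le1$, a Taylor expansion of each independent factor gives
$$\Big|\mathbb E\big[e^{\mathrm i\xi\cdot(S^j-tA^j)}\mid\mathbf X\big]-e^{-t(1-t)\xi^\top V^j\xi/2}\Big|\le C|\xi|^3\epsilon_j\operatorname{tr}V^j .$$
By (D1) and (D2), the left side tends to zero in probability, and it is bounded. Hence $(A^j,S^j,Q^j)$ converges in law to $(A,S_t,V)$, where $S_t=tA+\sqrt{t(1-t)}\,V^{1/2}Z$.

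The pair $(S^j,Q^j)$ is a function of the observation. So for every bounded continuous $\varphi$,
$$\Big|\mathbb E\big[\big(g(b^j+A^j)-g(b^j+S^j)\big)\varphi(S^j,Q^j)\big]\Big|\le\|\varphi\|_\infty\,\gamma_t .$$
Integrate over $t\in T$ and pass to the limit. We obtain
$$\mathbb E\big[\big(g(b+A)-g(b+S_t)\big)\varphi(S_t,V)\big]=0$$
for almost every $t\in T$, and by continuity for all of them.

Now take $\varphi(s,V)=e^{\mathrm i\xi\cdot s}\varphi_0(V)$ with $\varphi_0$ arbitrary. For almost every $\Sigma$, the conditional mean of $(g(b+A)-g(b+S_t))e^{\mathrm i\xi\cdot S_t}$ given $V=\Sigma$ vanishes at all rational $(t,\xi)$. By continuity it vanishes on $T\times\mathbb R^d$. Uniqueness of Fourier transforms gives the claim. ∎

### A.3 Proof of Theorem 3

Let $(g,\nu)$ be balanced, and define $h(da)=e^{|a|^2/2}\nu(da)$. We write $Dg$ for the Jacobian. The proof uses three lemmas.

**Lemma 2.** *The head $g$ is real analytic. For every $s$ and every Borel function $k$ with $\int|k(|a-s|)|\,h(da)<\infty$,*
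$$\int g(a)\,k(|a-s|)\,h(da)=g(s)\int k(|a-s|)\,h(da).\tag{2}$$
*Moreover, let $K(a)$ be $e^{-\beta|a|^2/2}$ with $\beta>1$, or $e^{-\beta|a|^4}$ with $\beta>0$. Then $f=K*h$ satisfies*
$$2\,Dg\,\nabla f+f\,\Delta g=0.\tag{3}$$

*Proof.* We have
$$\frac{|s-ta|^2}{t(1-t)}=\frac{|a-s|^2}{1-t}+\frac{|s|^2}{t}-|a|^2 .$$
By Bayes' rule, balance is therefore (2) for $k(\rho)=e^{-\beta\rho^2/2}$, where $\beta=1/(1-t)>1$ ranges over an open interval. It holds for almost every $s$, and by continuity for all $s$. Both integrals are entire in $s$, and the one on the right is positive on $\mathbb R^d$. So $g$ is real analytic.

Fix $s$ and one such $\beta$. Push the finite vector measure $(g(a)-g(s))e^{-\beta|a-s|^2/2}h(da)$ forward under $a\mapsto|a-s|^2/2$. Its Laplace transform vanishes on an interval, so the image measure is zero. This gives (2) in general.

Finally, $K$ and $\Delta K$ are radial and decay fast enough to differentiate under the integral. Applying (2) to each gives
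$$\Delta(gf)=\Delta\big(K*(gh)\big)=(\Delta K)*(gh)=g\,\Delta f,$$
which is (3). ∎

**Lemma 3.** *Let $d\ge1$. Either $g$ has the form (1) with $\mu$ on a sphere, or there is a convex 1-Lipschitz function $\psi$ on $\mathbb R^d$ such that $|\nabla\psi|=1$ and $Dg\,\nabla\psi=0$ almost everywhere.*

*Proof.* Let $M(\rho)=h(\{|a|\le\rho\})$. This function is upper semicontinuous and at most $e^{\rho^2/2}$. For $\epsilon>0$, let $r\ge0$ maximize $M(\rho)e^{-\epsilon\rho^3}$. Then $M(r)>0$ and
$$M(\rho)\le M(r)\,e^{\epsilon(\rho^3-r^3)}\qquad\text{for all }\rho\ge0.\tag{4}$$
Put $\lambda=3\epsilon r^2$. All limits below are along a sequence $\epsilon\to0$ for which $\lambda\to\lambda_*\in[0,\infty]$.

**Step 1: the case $\lambda_*=0$.** Here $\epsilon r^2$ and $\epsilon r$ tend to zero. By (4), $M(r+2|s|)/M(r)\to1$ for every $s$. The closed ball $B(s,r+|s|)$ contains $B(0,r)$ and lies in $B(0,r+2|s|)$. So the $h$-averages of $g$ over $B(s,r+|s|)$ and $B(0,r)$ differ by $o(1)$. By (2), these averages are $g(s)$ and $g(0)$. Hence $g$ is constant and has the required form.

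From now on $\lambda_*>0$. Then $\lambda$ is eventually bounded away from zero, $r\to\infty$, and $N:=\lambda r\to\infty$. Define
$$k(\rho)=\exp\Big(-\frac N4\big((\rho/r)^4-1\big)\Big),\qquad f(s)=\int k(|a-s|)\,h(da),\qquad \omega(da)=\frac{k(|a|)\,h(da)}{f(0)} .$$
The measure $\omega$ is a probability measure, and $f(0)\ge M(r)$ because $k\ge1$ on $[0,r]$. Write $a=rx\vartheta$ with $x\ge0$ and $|\vartheta|=1$. Let $\delta=r^{-1/3}$, and let $\Omega$ be the shell $\{|x-1|\le\delta\}$.

**Step 2: concentration on the shell.** We claim that for every fixed $C>0$,
$$\int_{\Omega^c}e^{C\lambda(1+x^3)}\,d\omega\to0.\tag{5}$$
Cut space into slices $\{y-1/N<x\le y\}$, for $y\in\{0,1/N,2/N,\dots\}$. By (4), $M(ry)\le M(r)e^{N(y^3-1)/3}$. On the slice, $k(|a|)\le e^{-N(y^4-1)/4+y^3}$. So the slice has $\omega$-mass at most $e^{-NJ(y)+y^3}$, where
$$J(y)=\frac{y^4-1}4-\frac{y^3-1}3=\frac{(y-1)^2(3y^2+2y+1)}{12}.$$
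For large $r$, a slice that meets $\Omega^c$ has $|y-1|\ge\delta/2$. Treating $y\le2$ and $y\ge2$ separately gives $|y-1|\ge\delta(1+y)/6$. Hence
$$NJ(y)\ge\lambda r^{1/3}(1+y)^4/432 .$$
Let $L=\lambda r^{1/3}/500$. For large $r$, each such slice contributes at most $e^{-L(1+y)}$ to (5). The sum over slices is at most $e^{-L}(1+N/L)=e^{-L}(1+500r^{2/3})$, which tends to zero.

**Step 3: comparison with an eigenfunction.** Fix $R$ and let $|s|\le R$. Expanding $|a-s|^4$ gives
$$\log\frac{k(|a-s|)}{k(|a|)}=\lambda x^3\,\vartheta\cdot s+O_R\big(\lambda(1+x^2)/r\big).\tag{6}$$
This is $\lambda\vartheta\cdot s+O_R(\lambda\delta)$ on $\Omega$, and it is $O_R(\lambda(1+x^3))$ everywhere. Define
$$\Lambda(s)=\int e^{\lambda\vartheta\cdot s}\,d\omega\ \ge\ e^{-\lambda R}.$$
By (5) with $C$ large enough, $\Omega^c$ contributes $o(e^{-\lambda R})$ both to $\Lambda(s)$ and to $f(s)/f(0)=\int k(|a-s|)/k(|a|)\,d\omega$. Therefore, uniformly for $|s|\le R$,
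$$\log\frac{f(s)}{f(0)}=\log\Lambda(s)+O_R(\lambda\delta)+o(1).\tag{7}$$

**Step 4: the case $0<\lambda_*<\infty$.** Now $\lambda\delta\to0$. Since $g$ is bounded, (2), (5) and (6) give
$$g(s)=\frac{\int g(a)\,e^{\lambda\vartheta\cdot s}\,d\omega}{\int e^{\lambda\vartheta\cdot s}\,d\omega}+o(1).$$
The laws of $(\lambda\vartheta,g(a))$ under $\omega$ are supported in a common compact set. Let $(\theta,G)$ be a subsequential limit, so that $|\theta|=\lambda_*$. Then (1) holds with $\mu$ the law of $\theta$ and $v(\theta)=\mathbb E[G\mid\theta]$.

**Step 5: the case $\lambda_*=\infty$.** The functions $\psi_\epsilon=\lambda^{-1}\log\Lambda$ are convex and 1-Lipschitz, and they vanish at the origin. Along a subsequence they converge locally uniformly to a convex 1-Lipschitz function $\psi$. By convexity, their gradients converge wherever $\psi$ is differentiable.

Since $\Delta\Lambda=\lambda^2\Lambda$, we have
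$$|\nabla\psi_\epsilon|^2+\lambda^{-1}\Delta\psi_\epsilon=1 .$$
The second term tends to zero as a distribution. Thus $|\nabla\psi|=1$ almost everywhere.

By (7), the functions $\chi_\epsilon=\lambda^{-1}\log(f/f(0))$ also converge locally uniformly to $\psi$. Equation (3) says that $Dg\,\nabla\chi_\epsilon=-\Delta g/(2\lambda)$. As $g$ is smooth, we may pass to the limit in distributions and obtain $Dg\,\nabla\psi=0$ almost everywhere. ∎

**Lemma 4.** *Let $\psi$ be convex and 1-Lipschitz on $\mathbb R^d$, with $|\nabla\psi|=1$ almost everywhere. Let $\mathcal A$ be the set of real-analytic $q:\mathbb R^d\to\mathbb R$ with $\nabla q\cdot\nabla\psi=0$ almost everywhere. Then there is a unit vector $e_0$ such that $e_0\cdot\nabla q\equiv0$ for all $q\in\mathcal A$.*

*Proof.* Let $\mathcal D$ be the set where $\psi$ is differentiable, and let $e(s)=\nabla\psi(s)$. The set $\mathcal D$ has full measure and $e$ is continuous on it. So $|e|=1$ and $e\cdot\nabla q=0$ hold everywhere on $\mathcal D$, for every $q\in\mathcal A$.

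Take $s\in\mathcal D$ and $\tau>0$. Convexity and the Lipschitz bound give $\psi(s+\tau e(s))=\psi(s)+\tau$. Any subgradient $p$ at $s+\tau e(s)$ therefore satisfies $p\cdot e(s)\ge1$ and $|p|\le1$, so $p=e(s)$. Thus the whole ray lies in $\mathcal D$, and the gradient of $\psi$ along it is $e(s)$. Each $q\in\mathcal A$ is constant on this ray, and by analyticity on the full line:
$$q(s+\tau e(s))=q(s)\qquad\text{for all }s\in\mathcal D,\ \tau\in\mathbb R.\tag{8}$$

We use Alexandrov's theorem in the following form [Villani, 2009, Theorem 14.25]. For almost every $s$, there is a symmetric matrix $H$ such that $e(s')=e(s)+H(s'-s)+o(|s'-s|)$ as $s'\to s$ in $\mathcal D$. Differentiating (8) at such a point gives
$$(I+\tau H)\,\nabla q(s+\tau e(s))=\nabla q(s)\qquad\text{for all }\tau\in\mathbb R .$$
Let $w$ be an eigenvector of $H$ with eigenvalue $\kappa$, and put $\phi(\tau)=w\cdot\nabla q(s+\tau e(s))$. Then $(1+\tau\kappa)\phi(\tau)=\phi(0)$. If $\kappa=0$, then $\phi$ is constant. If $\kappa\ne0$, taking $\tau=-1/\kappa$ shows that $\phi(0)=0$, and hence $\phi\equiv0$.

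The eigenvectors span $\mathbb R^d$, so $\nabla q$ is constant along the line. Hence $e(s)\cdot\nabla\partial_jq(s)=0$ for each $j$ and almost every $s$. In other words, $\mathcal A$ is closed under partial derivatives.

Fix any $s_0\in\mathcal D$ and set $e_0=e(s_0)$. For $q\in\mathcal A$, the analytic function $e_0\cdot\nabla q$ vanishes at $s_0$ together with all its derivatives. It is therefore identically zero. ∎

We now prove Theorem 3 by induction on $d$. Apply Lemma 3. In its first case we are done. In the second, Lemma 4 applies to all coordinates of $g$. After a rotation, $g(s)=g'(s')$, where $s'$ consists of the first $d-1$ coordinates of $s$.

If $d=1$, then $g$ is constant. Otherwise, condition the identity $\mathbb E[g(A)\mid S_t]=g(S_t)$ on $S_t'$. This shows that $g'$ and the law of $A'$ are balanced. By induction, $g'$ has the form (1) on a sphere of $\mathbb R^{d-1}$, which is contained in a sphere of $\mathbb R^d$. ∎

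### A.4 Proof of Theorem 2

Clearly (c) implies (a).

Assume (a). By (D2), we may pass to a subsequence along which $(b,A,V)$ converges in law. The set $\{V\succeq\eta I\}$ is closed, so by (D3) it has probability at least $\eta$ in the limit. Choose $\Sigma\succ0$ for which Lemma 1 holds. Then $s\mapsto g(b+\Sigma^{1/2}s)$ and the conditional law of $\Sigma^{-1/2}A$ are balanced. Theorem 3 and an affine change of variables give (b).

Assume (b). After centering the ellipsoid and changing coordinates linearly, $\mu$ lies on the unit sphere. Take $b=0$ and $n=d\ell$ features with values $\pm1$, in $d$ groups of size $\ell$. For feature $i$ in group $j$, let $u_i(x_i)=x_ie_j/\sqrt\ell$, where $e_j$ is the $j$th basis vector. Draw $\theta\sim\mu$, and then draw the features independently with
$$P(x_i\mid\theta)=\frac{e^{\theta\cdot u_i(x_i)}}{2\cosh(\theta_j/\sqrt\ell)} .$$
We have $V=I$. Given $\theta$, each coordinate of $A$ has mean in $[-1,1]$ and variance at most 1. So the sequence is diffuse.

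Suppose that $\ell_j$ features of group $j$ are observed, and let $S$ be the observed score. The posterior of $\theta$ is proportional to
$$\exp\Big(\theta\cdot S-\sum_j\ell_j\log\cosh(\theta_j/\sqrt\ell)\Big)\,\mu(d\theta).$$
We have $|\log\cosh x-x^2/2|\le x^4/12$ and $|\theta|=1$. So the sum in the exponent differs from the constant $t/2$ by at most
$$\zeta=\max_j|\ell_j/\ell-t|+1/\ell\le2 .$$
Hence $|\mathbb E[v(\theta)\mid\mathbf Y]-g(S)|\le C\zeta$, where $C$ depends only on $\sup|v|$. The same bound with $t=1$ and everything observed gives $|\mathbb E[v(\theta)\mid\mathbf X]-\mathcal F(\mathbf X)|\le C/\ell$. By the tower property,
$$\gamma_t\le C(\mathbb E\zeta+1/\ell)=O(\ell^{-1/2}),$$
uniformly in $t$. This proves (c). ∎

### A.5 Proof of Theorem 4

Condition on a value $V=\Sigma$ for which Lemma 1 holds. If $\Sigma=0$, then $\sigma(b+A)=\sigma(b+tA)$, so $A=0$ as claimed.

If $\Sigma>0$, let $\tilde g(s)=\sigma(b+\sqrt\Sigma\,s)$ and let $\nu$ be the conditional law of $A/\sqrt\Sigma$. This pair is balanced. With a Gaussian kernel $K$, equation (3) says that $\tilde g'f^2$ is constant. Since $\sigma'(x)=1/(4\cosh^2(x/2))$, we get
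$$(K*h)(s)\propto\cosh\big((b+\sqrt\Sigma\,s)/2\big).$$
Convolution with $K$ maps the function on the right to a multiple of itself. It is also injective on positive measures for which it is finite, by uniqueness of Laplace transforms. Therefore
$$\nu(da)\propto e^{-a^2/2}\cosh\big((b+\sqrt\Sigma\,a)/2\big)\,da .$$
This is the mixture of $\mathcal N(\pm\sqrt\Sigma/2,1)$ with weights $\sigma(\pm b)$. Multiplying by $\sqrt\Sigma$ gives the stated law.

For the last claim we use a classical fact [Gnedenko and Kolmogorov, 1954, §26]: if sums of independent terms converge in law, and the largest absolute term tends to zero in probability, then the limit is normal, possibly degenerate. Suppose the features are independent and $\gamma\to0$ along a subsequence, which we refine so that $(b,A,V)$ converges. The limits of $A$ and $V$ are both normal. As $V\ge0$, it is a constant, and (D3) makes it positive. But then the first claim makes $A$ a mixture of two distinct normals of equal variance, which is not normal. ∎

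## B More Than Two Classes

Theorem 2 allows vector-valued heads, so it applies to multiclass predictors as it stands. For the usual softmax layer it becomes a geometric test.

**Corollary 3.** *The head $g_k(s)=e^{\theta_k\cdot s+b_k}\big/\sum_{j=1}^me^{\theta_j\cdot s+b_j}$ is ellipsoidal if and only if $\theta_1,\dots,\theta_m$ lie on a common ellipsoid.*

*Proof.* If they do, take $\mu\propto\sum_ke^{b_k}\delta_{\theta_k}$, and let $v_k(\theta)$ be the share of the mass at $\theta$ that comes from class $k$.

Conversely, suppose (1) holds on an ellipsoid $\mathcal E$. The signed measures $\mu_k=v_k\mu$ are nonzero, since $g_k>0$. The Laplace transform of $\mu_k$ is that of $\mu_1$ multiplied by $e^{(\theta_k-\theta_1)\cdot s+b_k-b_1}$. So $\mu_k$ is a multiple of the translate of $\mu_1$ by $\theta_k-\theta_1$. Pick $p$ in the support of $\mu_1$. Then $p+\theta_k-\theta_1\in\mathcal E$ for all $k$, so the $\theta_k$ lie on a translate of $\mathcal E$. ∎

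The biases play no role. Affinely independent class vectors always pass the test, as do class vectors of equal norm. On the other hand, more than $d(d+3)/2$ generic points of $\mathbb R^d$ lie on no quadric. A generic softmax layer with that many classes therefore keeps a positive gap along every diffuse sequence.
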